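\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ob}{\mathrm{obs}}
\newcommand{\iv}{\mathrm{int}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\tree}[1]{\langle #1\rangle}

\title{ClearRCA: The Exact Limits of Graph-Free Root Cause Analysis\\ under Latent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Root-cause analysis (RCA) asks which mechanisms changed between a normal and an anomalous regime. With latent confounders, an intact variable can shift under every conditioning set, so invariance tests cannot rule it out. We determine which variables can be ruled out, for nonparametric continuous models with arbitrary confounding and arbitrarily nested root causes. We propose ClearRCA, which applies decorrelating weights to both regimes before comparing conditional distributions and uses no graph. For generic distributions it returns an explicit closure of the root-cause set. No method that generically keeps every root cause can return less, even when given the true graph. The reason is that faults anywhere in the closure can be imitated by changing only the true targets, and the imitation is exact when the mechanisms have densities. Root-cause sets are therefore identifiable without the graph precisely when they are identifiable with it. When the root cause is known to be unique, a second graph-free rule returns exactly the variables that could be that cause. On some systems of $d$ variables, conditional independence leaves $d-2$ candidates and ClearRCA leaves one.
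\end{abstract}

\section{Introduction}

A fault in a production line, a cloud service or a patient rarely stays where it began. Many measurements move together, and the task of RCA is to find the few whose own mechanisms changed. The causal graph is seldom available. In addition, quantities such as load, wear or temperature often go unrecorded while influencing several measurements at once.

\citet{lin} showed that two comparisons per variable can replace the graph: the root causes are the variables whose marginal and full conditional distributions both shift. Their theorem requires that there be no latent confounder and that no root cause lie downstream of another. They leave both extensions open. Confounding is the more basic obstacle. It can make an intact variable shift under every conditioning set, and methods based on conditional independence must then keep that variable \citep{jaber,varici}. This leaves two questions. How much of the ambiguity belongs to the problem, and how much to the tests? How much of it is caused by not knowing the graph?

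We answer both with the decorrelating weights that Lin et al.\ use for feature selection. When such weights agree with the graph, they simulate an intervention and can expose an invariance that conditioning misses. When they disagree with it, they generically cannot make a faulty mechanism look intact. One may therefore try reweightings without knowing which are valid.

The paper makes three contributions:
\begin{itemize}
\item We give a graph-free rule that generically returns the \emph{closure} of the root-cause set, under any confounding and any nesting. After one comparison per variable, it works only in a neighborhood of the fault (Theorem~\ref{thm:rule}, Proposition~\ref{prop:local}).
\item We prove that one target set can imitate another if and only if its closure contains the other. Hence neither the true graph nor any further property of the two distributions generically rules out more variables (Theorem~\ref{thm:imitate}, Corollary~\ref{cor:opt}).
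\item For a single root cause and an unknown graph, we find the exact set of variables that could be the cause, and so a necessary and sufficient condition for identifying it (Theorem~\ref{thm:single}).
\end{itemize}

\section{Related Work}

\textbf{RCA Without Full Structural Knowledge.}
Under causal sufficiency, invariance tests identify intervention targets \citep{squires,ikram,lin}. With latent variables, \citet{jaber} characterize what conditional independences and invariances determine, \citet{varici} estimate the resulting set of effective targets in linear models, and \citet{caetano} perform RCA on partial ancestral graphs. Other shortlists rely on linearity \citep{schkoda} or on recovering exogenous noises from multiple environments \citep{yang}.

\textbf{Graph-Based RCA Under Confounding.}
The closest work is by \citet{rahman}. Given full or partial graphical knowledge, they define the family of target sets compatible with two regimes and search it with neural causal models. They observe that violating an instrumental inequality can certify a root cause. We give a graphical criterion for when target sets can be distinguished at all in the continuous case, and we attain the resulting limit without the graph.

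\textbf{Nested Constraints and Stable Learning.}
Our reweighting step is a conditional form of the decorrelation operator of \citet{shen}. When it agrees with the graph, it is the fixing operation of \citet{tian} and \citet{richardson}. C-trees are due to \citet{shpitser06}, arid graphs to \citet{shpitser18}, and our supported sets come from the parameterizing sets of \citet{evans18}. The last two papers already imply that, for a fixed graph and finite state spaces, a target set and its closure impose the same equality constraints. They do not give equality of the models, which fails for finite state spaces, or a rule for an unknown graph.

\textbf{Untestable Exclusion Restrictions.}
\citet{pearl} conjectured that instrument validity is untestable for a continuous treatment; see \citet{bonet} and \citet{gunsilius}. That problem corresponds to the smallest C-tree. \citet{evans21} uses parity along arbitrary C-trees to give two variables any joint law while all other variables are independent. We borrow that construction, but must preserve an arbitrary law of the entire system. To do so we hide information in late binary digits, in the spirit of \citet{shah}, and remove the error with a coupling of the kind used by \citet{thorisson}. Our genericity proof adapts the interpolation argument of \citet{boeken}.

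\section{Problem Formulation}

\textbf{Notation.}
The observed variables $X_v$ are indexed by $V=[d]$. They are continuous, and after monotone transformations we take them to lie in $[0,1]$. Let $\mathcal P$ be the set of pairs $(p^\ob,p^\iv)$ of positive probability densities on $[0,1]^d$, with the $L^1$ metric. Statements about densities hold almost everywhere. We assume no smoothness.

\textbf{Normal regime.}
A graph $G$ consists of a directed acyclic graph on $V$ and finitely many latent variables, each with a set of children in $V$. Taking the latent variables to be parentless loses no generality \citep{evans16}. The system follows
\[
X_v=f_v^\ob(X_{\Pa(v)},U_{L(v)},\varepsilon_v),\qquad v\in V,
\]
where $\Pa(v)$ and $L(v)$ are the observed and latent parents of $v$, and the functions are measurable. The latent variables $U_\ell$ take values in standard Borel spaces. They and the uniform private noises $\varepsilon_v$ are mutually independent.

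Write $\Pa(C)=\bigcup_{v\in C}\Pa(v)$, which may intersect $C$. Two vertices are \emph{confounded}, written $v\leftrightarrow w$, if they share a latent parent. A set is \emph{connected} if it is connected by $\leftrightarrow$ edges between its own members. The \emph{districts} of a set are its connected components.

\textbf{Anomalous regime.}
The functions of an unknown target set $T\subseteq V$ are replaced by arbitrary functions $f_v^\iv$, and $f_v^\iv=f_v^\ob$ for $v\notin T$. Targets may be confounded and may be ancestors of one another. Let $\cM(G,T)\subseteq\mathcal P$ be the set of pairs that arise in this way.

A model is \emph{regular} if, in each regime $e$, every $X_v$ has a jointly measurable density $k_v^e(x_v\mid x_{\Pa(v)},u_{L(v)})$ given its observed and latent parents. Additive private noise with a density suffices. A property is \emph{generic} in $\cM(G,T)$ if it holds on a relatively open and dense subset.

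\textbf{Root-cause set and recovery objective.}
As in \citet{lin}, where all targets are ancestors of a monitored outcome, the root-cause set is $T$. Given the two densities and no graph, we seek the smallest shortlist that contains it.

A \emph{C-tree rooted at $j$} is a connected set $C\ni j$ in which every vertex other than $j$ has a child in $C$. The smallest nontrivial example is $t\to j$ with $t\leftrightarrow j$. Define the \emph{closure}
\[
\cl_G(T):=\{j\in V:\text{ some C-tree rooted at $j$ meets }T\}\supseteq T.
\]
The graph is \emph{arid} if all its C-trees are singletons, or equivalently if $\cl_G(T)=T$ for all $T$.

\section{Method}

Subsection~\ref{sec:rule} defines the rule, and Subsection~\ref{sec:opt} shows that it cannot be improved. Subsection~\ref{sec:single} treats a single root cause. Subsection~\ref{sec:local} makes the computation local.

\subsection{Root-Cause Identification via Reweighted Conditional Shifts}\label{sec:rule}

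Dividing a density $q$ by $q(x_v\mid x_A)$ gives another probability density, under which $X_v$ is uniform and independent of $X_A$. A \emph{plan} is a sequence of steps $(v_1,A_1),\dots,(v_r,A_r)$ with distinct $v_i$ and $A_i\subseteq V\setminus\{v_i\}$. It acts on each regime separately:
\[
q_0^e=p^e,\qquad w_i^e=q_{i-1}^e(x_{v_i}\mid x_{A_i}),\qquad q_i^e=q_{i-1}^e/w_i^e .
\]
The \emph{shift ratio} of the plan is $\rho=w_r^\iv/w_r^\ob$.

A step $(v,A)$ \emph{covers} a set $S$ if $v\in S\subseteq A\cup\{v\}$. A nonempty set $S$ is \emph{cleared} if there is a plan such that
\begin{enumerate}
\item the last step covers $S$ and no earlier step does, and
\item for some $s\in S$, the shift ratio does not depend on $x_s$.
\end{enumerate}
Conditional densities integrate to one, so $\{j\}$ is cleared exactly when some plan ending with $j$ has $w_r^\ob=w_r^\iv$. The shortlist is
\[
\cR:=\{j\in V:\{j\}\text{ is not cleared}\}.
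\]
The rule of \citet{lin} amounts to using only the one-step plans $(j,\varnothing)$ and $(j,V\setminus\{j\})$.

The cleared sets have a graphical description. A \emph{certificate} for $S$ is a connected set $C$ that meets $T$ and satisfies $C\triangle S\subseteq\Pa(C)$. In words, every vertex that belongs to exactly one of $C$ and $S$ has a child in $C$. We call $S$ \emph{supported} if it has a certificate, and write $\cF(G,T)$ for the family of supported sets. Thus $\{j\}$ is supported exactly when $j\in\cl_G(T)$.

\begin{assumption}[Faithfulness]\label{ass}
No set in $\cF(G,T)$ is cleared. We then call the pair \emph{faithful} to $(G,T)$.
\end{assumption}

\begin{theorem}[Graph-free recovery of the closure]\label{thm:rule}
For every $G$ and $T$:
\begin{enumerate}
\item[(a)] For every pair in $\cM(G,T)$, each nonempty set outside $\cF(G,T)$ is cleared. In particular $\cR\subseteq\cl_G(T)$.
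\item[(b)] Assumption~\ref{ass} is generic in $\cM(G,T)$, and under it $\cR=\cl_G(T)$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.}
For (a), apply steps that simulate interventions for as long as they do not cover $S$. The remaining vertices either form a certificate or supply a step that clears $S$. For (b), a certificate yields a model whose only dependence is a parity interaction on $S$. Every step that does not cover $S$ leaves this model unchanged, whether or not the step agrees with the graph. So no plan clears $S$ in this model, and analytic interpolation extends the conclusion to a dense set. Appendix~\ref{app:rule} gives the details.

\subsection{Optimality Against Methods That Know the Graph}\label{sec:opt}

Latent-variable models also satisfy inequality constraints, which $\cR$ ignores. The next theorem compares entire models, and so accounts for all constraints.

\begin{theorem}[Imitation of faults]\label{thm:imitate}
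For every $G$ and all $T,T'\subseteq V$, the following are equivalent:
\begin{enumerate}
\item[(i)] $T\subseteq\cl_G(T')$.
\item[(ii)] Every pair in $\cM(G,T)$ that is generated by a regular model belongs to $\cM(G,T')$.
\item[(iii)] Every pair in $\cM(G,T)$ is an $L^1$ limit of pairs in $\cM(G,T')$.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.}
A variable with any density can be sampled so that all but finitely many of its binary digits agree with a given uniform sequence. A target in $T'$ uses these digits to send the regime label along a C-tree. The latent variables supply one-time pads, which make each message uniform and cancel at the root $j$. A fixed equation for $j$ can then read the label without error and behave as if it had been intervened on. See Appendix~\ref{app:imitate}.

\begin{corollary}[The graph rules out no further variable]\label{cor:opt}
Fix $G$, and let $\Phi:\mathcal P\to2^V$ be any rule, possibly depending on $G$.
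\begin{enumerate}
\item[(a)] If $T\subseteq\cl_G(T')$, a level-$\alpha$ test of $\cM(G,T')$ has power at most $\alpha$ against every pair in $\cM(G,T)$, at all sample sizes.
\item[(b)] If $\Phi\supseteq T$ generically in $\cM(G,T)$ for every $T$, then $\Phi\supseteq\cR$ generically in $\cM(G,T)$ for every $T$.
\item[(c)] Some such rule generically equals $T$ for every $T$ if and only if $G$ is arid. In that case the graph-free rule $\cR$ does so.
\end{enumerate}
\end{corollary}

\subsection{Identification of a Single Root Cause}\label{sec:single}

Corollary~\ref{cor:opt} allows any number of targets. If we know that there is exactly one, we can discard more of the closure by examining pairs. For $j\in\cR$, define
\[
N(j):=\{v\in V:\{j,v\}\text{ is not cleared}\},\qquad
\cR_1:=\operatorname*{arg\,min}_{j\in\cR}|N(j)|,
\]
where $\{j,j\}=\{j\}$ and $\cR_1$ contains all minimizers.

\begin{theorem}[Exact identified set for one root cause]\label{thm:single}
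Suppose a pair in $\cM(G,\{t\})$ is faithful to $(G,\{t\})$.
\begin{enumerate}
\item[(a)] $\cR_1=\{j\in\cl_G(\{t\}):N(j)=N(t)\}$. In particular $t\in\cR_1$.
\item[(b)] If the generating model is regular, then for every $j\in\cR_1$ there is a graph $G'$ such that the same pair belongs to $\cM(G',\{j\})$ and $\cF(G',\{j\})=\cF(G,\{t\})$.
\end{enumerate}
For a regular model, $\cR_1$ is therefore exactly the set of variables that are the sole target in some faithful explanation of the data.
\end{theorem}

\emph{Proof sketch.}
Adding a C-tree rooted at $j$ turns a certificate for $\{t,v\}$ into one for $\{j,v\}$, so $N(t)\subseteq N(j)$. For (b), we pool the inputs of the vertices between $t$ and $j$ and let $j$ drive that block. This reproduces the data exactly. The main step shows that it creates no new supported set when $N(j)=N(t)$. See Appendix~\ref{app:single}.

\medskip
Thus $t$ is identifiable without the graph if and only if every other $j\in\cl_G(\{t\})$ has a vertex $v$ such that $\{j,v\}$ is supported and $\{t,v\}$ is not. Appendix~\ref{app:finite} shows that, on finite state spaces, the two explanations in (b) also impose exactly the same polynomial equality constraints.

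\subsection{ClearRCA: Local Implementation}\label{sec:local}

\textbf{Screening.}
ClearRCA first computes $M:=\{v:p^\ob(x_v\mid x_{-v})\ne p^\iv(x_v\mid x_{-v})\}$. It then considers only sets and plans contained in $M$.

\begin{proposition}[Locality]\label{prop:local}
Let $D$ be the union of the districts of $V$ that meet $T$. Under Assumption~\ref{ass}, $M=D\cup\Pa(D)$, every uncleared set lies in $M$, and every cleared subset of $M$ is cleared by a plan inside $M$. Hence $d+2^{O(|M|^2)}$ comparisons determine $\cR$ and $\cR_1$.
\end{proposition}

The rest of the system may be arbitrarily dense and confounded. The proof is in Appendix~\ref{app:local}.

\textbf{Scoring.}
Let $s_j$ be the minimum of $\|w_r^\ob-w_r^\iv\|_1$ over plans ending with $j$. Then $s_j>0$ exactly when $j\in\cR$, and $s_j$ is continuous on $\mathcal P$ by Lemma~\ref{lem:cont}. Under Assumption~\ref{ass}, plugging in any positive $L^1$-consistent density estimates therefore ranks $\cl_G(T)$ above all other variables with probability tending to one.

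\section{Analytical Examples}

\textbf{Reweighting versus conditioning.}
Take vertices $a,b,y_1,\dots,y_n$, where $n=d-2$. Include the edges $a\to b$, $b\to y_i$ for all $i$, and $y_i\to y_k$ for all $i<k$. Give each pair $a,y_i$ its own latent parent, and let $T=\{y_1\}$.

Add a regime indicator $F\to y_1$. For $k>1$, no set $Z$ d-separates $F$ from $y_k$:
\begin{itemize}
\item If $y_1\notin Z$, the path $F\to y_1\to y_k$ is open.
\item If $y_1\in Z$ and $b\notin Z$, the path $F\to y_1\leftarrow b\to y_k$ is open.
\item If $y_1,b\in Z$, the path $F\to y_1\leftrightarrow a\leftrightarrow y_k$ is open.
\end{itemize}
The only d-separations are those of $F$ from $a$ and $b$ given sets containing no $y_i$. They are unchanged by permuting the $y_i$. A sound method that works from d-separations must thus keep all $d-2$ candidates, even if told that the root cause is unique.

This graph is nevertheless arid. A connected set with at least two vertices contains $a$ and some $y_i$, but not $b$. Both $a$ and its last $y_i$ then have no child in the set. Hence $\cR=\{y_1\}$ generically. For $k>1$, the two-step plan $(b,\{a\}),(y_k,\{b,y_1,\dots,y_{k-1}\})$ clears $y_k$.

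\textbf{A root cause confounded with its child.}
Let $t\to j$, $t\leftrightarrow j$ and $T=\{t\}$. Then $\cR=\cR_1=\{t,j\}$ generically, and the root cause is not identifiable. Now add an unconfounded mediator $t\to m\to j$. The closure is unchanged, but $\{j,m\}$ is supported and $\{t,m\}$ is not. So $\cR_1=\{t\}$.

\section{Conclusions}

Under latent confounding, the smallest generically valid shortlist of root causes is their C-tree closure. Reweighted conditional comparisons find it without a graph, and knowledge of the graph cannot shorten it. When the root cause is unique, counting uncleared pairs identifies it as far as faithful explanations allow.

\textbf{Limitations and Future Work.}
These are identification results. We give no convergence rates or experiments, and the search is exponential in the size of the screened set. Positive densities are required. Theorem~\ref{thm:imitate} uses continuous variables and unrestricted equations, so discreteness or functional assumptions can make more identifiable. For several targets known not to be ancestors of one another, $\cR$ remains valid and is exact on arid graphs. We have not determined how much that prior knowledge can shorten it on other graphs.

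\appendix
\section{Theoretical Analysis}

\subsection{Auxiliary Results}

For $W\subseteq V$ and a fixed regime, let $Q_W$ be the law obtained by replacing every variable outside $W$ with fresh uniform noise. A \emph{sink} of $W$ is a member with no child in $W$. Descendants \emph{in $W$} are strict descendants along directed paths inside $W$.

Call $v\in W$ \emph{fixable} if none of its descendants in $W$ belongs to its district of $W$. Every sink is fixable, and so is the topologically last vertex of each district. The first lemma is the fixing identity of \citet{tian} and \citet{richardson}. We prove it because we need it without regularity.

\begin{lemma}\label{lem:fix}
Suppose $Q_W$ has a positive density $q_W$.
\begin{enumerate}
\item[(a)] Let $v$ be fixable, let $E$ be its descendants in $W$, and put $A_v=V\setminus(E\cup\{v\})$. Then $Q_{W\setminus\{v\}}$ has density $q_W/q_W(x_v\mid x_{A_v})$.
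\item[(b)] Under $Q_W$, two sinks in different districts of $W$ are independent given all other variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the district of $v$ in $W$. Let $Z$ collect the exogenous inputs of $D$, and let $Z'$ collect all other exogenous variables, including the fresh noises. In the modified system, the exogenous inputs of the equations outside $D$ all belong to $Z'$.

We claim that $Z\perp Z'\mid X_A$ whenever $A$ is closed under parents in this system. This holds for $A=\varnothing$. Add the vertices of $A$ in topological order. Each new variable is a function of those already added and of one of $Z,Z'$, so conditioning on it preserves the independence.

Part (b) follows by taking $v$ to be one sink and $A$ to be the complement of both.

For (a), take $A=A_v$. Then $X_v$ is a function of $(X_A,Z)$, so $X_v\perp Z'\mid X_A$. Since $E\cap D=\varnothing$, we can write $X_E=g(X_A,X_v,Z')$. The conditional law of $X_E$ given $(x_A,x_v)$ is thus the law of $g(x_A,x_v,Z')$ given $X_A=x_A$. Replacing $X_v$ with fresh noise changes neither this kernel nor the law of $X_A$. By positivity, the kernel has density $q_W(x_E\mid x_A,x_v)$ for Lebesgue-almost every $(x_A,x_v)$. The new density is therefore $q_W(x_A)\,q_W(x_E\mid x_A,x_v)$, as claimed.
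\end{proof}

\begin{lemma}[Parity models]\label{lem:parity}
For every $S\in\cF(G,T)$, some regular model generates a pair in $\cM(G,T)$ for which $S$ is not cleared.
\end{lemma}

\begin{proof}
Take a certificate $C$, a vertex $t\in C\cap T$, and a child $c(w)\in C$ for each $w\in C\triangle S$. Choose a spanning tree of $C$ made of $\leftrightarrow$ edges. For each tree edge, append an independent uniform sign to a latent parent of its two endpoints. Let $z_v$ be the product of the signs on the tree edges at $v$.

Let $\chi_v=1$ if $x_v<1/2$ and $\chi_v=-1$ otherwise, and put $\chi_S=\prod_{v\in S}\chi_v$. Set $\sigma_t^\iv=-1$ and all other $\sigma_v^e=1$. Define
\[
k_v^e=1+\tfrac12\,\sigma_v^e z_v\chi_v\prod_{w:\,c(w)=v}\chi_w\quad(v\in C),\qquad k_v^e=1\quad(v\notin C).
\]
For $I\subseteq C$, the mean of $\prod_{v\in I}z_v$ is one if $I$ is $\varnothing$ or $C$. Otherwise a tree edge leaves $I$, and the mean is zero. Since $\chi_C\chi_{C\triangle S}=\chi_S$, expanding $\prod_vk_v^e$ gives
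\[
p^\ob=1+\gamma\chi_S,\qquad p^\iv=1-\gamma\chi_S,\qquad\gamma=2^{-|C|}.
\]
Consider a step $(v,A)$ that does not cover $S$. Either $v\notin S$, so that $X_v$ is uniform and independent of the rest, or $S\not\subseteq A\cup\{v\}$, so that $X_{A\cup\{v\}}$ is uniform. In both cases the weight is one. The first covering step therefore has shift ratio $(1-\gamma\chi_S)/(1+\gamma\chi_S)$, which depends on every coordinate in $S$.
\end{proof}

\begin{lemma}[Continuity]\label{lem:cont}
For each plan, the functions $w_i^e$ and $q_i^e$ depend $L^1$-continuously on the pair in $\mathcal P$. The pairs whose shift ratio does not depend on a given coordinate form a closed subset of $\mathcal P$.
\end{lemma}

\begin{proof}
If positive densities converge in $L^1$ to a positive density, so do their marginals. The weights and reweighted densities of one step then converge in measure. All of them integrate to one over the cube, so Scheff\'e's lemma gives $L^1$ convergence. Induction handles the whole plan. The shift ratios converge in measure, and passing to an almost everywhere convergent subsequence proves the last claim.
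\end{proof}

\begin{lemma}[Regular approximation]\label{lem:dense}
Pairs generated by regular models are dense in $\cM(G,T)$.
\end{lemma}

\begin{proof}
Fix a model, $\eta>0$ and an integer $n_0$. We choose precisions $n_v\ge n_0$ in reverse topological order. Given $n_v$, the first $n_v$ binary digits of $f_v^e$ form a finite-valued function. By martingale convergence, it agrees with probability at least $1-\eta$ with a function $h_v^e$ of the exogenous inputs and of finitely many digits of the parents. For $v\notin T$, apply this under the average of the two input laws, so that one function serves both regimes. Choose the precision of each vertex to meet the needs of all its children.

In the new model, $v$ outputs the digits $h_v^e$ followed by fresh uniform digits. This model is regular and has the same graph and targets. Using the same exogenous variables, all leading digits agree with the original ones with probability at least $1-d\eta$. Each new density is thus within $2d\eta$ of the average of $p^e$ over the dyadic cells. These averages tend to $p^e$ in $L^1$ as $n_0\to\infty$. Finally, mixing each mechanism with a little uniform noise makes the densities positive.
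\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}\label{app:rule}

\textbf{Unsupported sets are cleared.}
Let $S\notin\cF(G,T)$ be nonempty, and start with $W=V$. While some fixable $v$ has a step $(v,A_v)$ that does not cover $S$, apply that step and delete $v$ from $W$. By Lemma~\ref{lem:fix}(a), the current densities are always $q_W^\ob$ and $q_W^\iv$. The last member of $S$ in $W$ is never deleted, since its step would cover $S$.

When the process stops, the step of every fixable vertex covers $S$. In particular, every sink of $W$ belongs to $S$. A fixable vertex that is not a sink would have a sink among its descendants, so its step would not cover $S$. Hence all fixable vertices are sinks, and every district contains a sink.

Choose a sink $v$ and finish the plan with $(v,V\setminus\{v\})$. This is its first step that covers $S$. There are three cases.
\begin{itemize}
\item $W$ is not connected. Take a sink $v'\in S$ in another district. By Lemma~\ref{lem:fix}(b), the shift ratio does not depend on $x_{v'}$.
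\item $W\cap T=\varnothing$. Then $q_W^\ob=q_W^\iv$, and the shift ratio is one.
\item $W$ is connected and meets $T$. We have $W\setminus S\subseteq\Pa(W)$, but $W$ is not a certificate. So some $s\in S$ lies outside $W\cup\Pa(W)$. Neither density $q_W^e$ depends on $x_s$.
\end{itemize}
In each case $S$ is cleared. This proves (a).

\textbf{Supported sets are generically not cleared.}
Fix $S\in\cF(G,T)$, a vertex $s\in S$, and a plan whose last step is the first to cover $S$. Let $\mathcal Z$ be the set of pairs whose shift ratio does not depend on $x_s$. It is closed by Lemma~\ref{lem:cont}. There are finitely many such sets, so it suffices to show that the complement of each is dense in $\cM(G,T)$.

By Lemma~\ref{lem:dense}, we need only approximate a regular model, with mechanisms $k_v^e$. Let $\tilde k_v^e$ be the mechanisms of the parity model for $S$. Place the latent variables of the two models side by side, independently, and use the mechanisms $(1-\lambda)k_v^e+\lambda\tilde k_v^e$. This gives an $L^1$-continuous path in $\cM(G,T)$ of the form
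\begin{equation}\label{eq:path}
p_\lambda^e=\sum_{I\subseteq V}\lambda^{|I|}(1-\lambda)^{d-|I|}\,p_I^e,\qquad0\le\lambda\le1,
\end{equation}
where each $p_I^e$ is a probability density.

Call a family $(g_\lambda)_{0<\lambda<1}$ of positive functions \emph{analytic} if, near each $\lambda_0$, the ratio $g_\lambda/g_{\lambda_0}$ is a convergent power series in $L^\infty$. The family \eqref{eq:path} is analytic, because each $p_I^e/p_{\lambda_0}^e$ is bounded. Products and quotients of analytic families are analytic, because $L^\infty$ is a Banach algebra and each series equals one at $\lambda_0$. Marginals of an analytic family of densities are also analytic. Indeed, the ratio of the marginals is a conditional expectation of $g_\lambda/g_{\lambda_0}$ under $g_{\lambda_0}$, which is a bounded linear operation on $L^\infty$.

The shift ratios $\rho_\lambda$ therefore form an analytic family. Since $(0,1)$ is connected, for each fixed $\lambda_1$ the map $\lambda\mapsto\log(\rho_\lambda/\rho_{\lambda_1})$ takes values in $L^\infty$ and is real analytic on all of $(0,1)$.

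Suppose the path stays in $\mathcal Z$ on an interval $(0,\delta)$, and take $\lambda_1$ in that interval. There the map takes values in the closed subspace of functions that do not depend on $x_s$. By the identity theorem in the quotient space, it does so on all of $(0,1)$. The path then lies in $\mathcal Z$ for all $0<\lambda<1$, and by closedness also at $\lambda=1$. This contradicts Lemma~\ref{lem:parity}.

The path thus leaves $\mathcal Z$ at arbitrarily small $\lambda$, which proves genericity. The identity $\cR=\cl_G(T)$ follows from (a) and Assumption~\ref{ass} applied to singletons. \qed

\subsection{Proofs of Theorem~\ref{thm:imitate} and Corollary~\ref{cor:opt}}\label{app:imitate}

Identify $[0,1]$ with $\{0,1\}^{\mathbb N}$ up to null sets. Write $\oplus$ for digitwise addition modulo two, and $x\doteq y$ if $x$ and $y$ differ in finitely many digits.

\begin{lemma}[Prescribing the late digits]\label{lem:couple}
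Let $k(x\mid z)$ be a jointly measurable conditional density. There is a measurable map $\varphi$ with the following property. For every $z$ and independent uniform $W,\xi$, the variable $X=\varphi(z,W,\xi)$ has density $k(\cdot\mid z)$, and $X\doteq W$ almost surely.
\end{lemma}

\begin{proof}
List the sequences with finitely many ones as $g_1,g_2,\dots$. Starting from $a_0=1$ and $b_0=k(\cdot\mid z)$, define
\begin{gather*}
m_n(w)=\min\{a_{n-1}(w),\,b_{n-1}(w\oplus g_n)\},\\
a_n(w)=a_{n-1}(w)-m_n(w),\qquad b_n(x)=b_{n-1}(x)-m_n(x\oplus g_n).
\end{gather*}
The functions $a_n,b_n$ decrease to nonnegative limits $a,b$ with equal integrals. Moreover, $\min\{a(w),b(w\oplus g_n)\}=0$ for all $w$ and $n$.

Suppose the common integral is positive. Then $\bigcup_n(\{a>0\}\oplus g_n)$ is a tail event of positive probability, so it has probability one by Kolmogorov's zero--one law. But $b$ vanishes on this event, a contradiction. Hence $a=b=0$ almost everywhere, that is,
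\[
\sum_nm_n(w)=1,\qquad\sum_nm_n(x\oplus g_n)=k(x\mid z).
\]
Use $\xi$ to choose $n$ with probability $m_n(W)$, and output $W\oplus g_n$. All the functions involved are jointly measurable in $z$.
\end{proof}

\textbf{(i) implies (ii).}
Take a regular model with targets $T$, and let $\varphi_v^e$ be the map of Lemma~\ref{lem:couple} for $k_v^e$. Put $J=T\setminus T'$, which we may assume nonempty. Partition the digit positions into infinite classes indexed by $J$, and write $x^{(j)}$ for the digits of $x$ in class $j$.

For each $j\in J$, choose a C-tree $C_j$ rooted at $j$ and a vertex $t_j\in C_j\cap T'$. Note that $t_j\ne j$. Choose also a child $c_j(w)\in C_j$ for each $w\in C_j\setminus\{j\}$, and a spanning tree of $C_j$ made of $\leftrightarrow$ edges. For each $j$ and each edge of its tree, append an independent uniform sequence, called a pad, to a latent parent of both endpoints. The graph is unchanged.

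For $v\in C_j\setminus\{j\}$, let $Z_v^{(j)}$ be the sum of the pads at $v$ in the $j$th tree. For every other $v$, including $v=j$, let $Z_v^{(j)}$ be fresh private noise. The pads of the $j$th tree can be recovered from $(Z_v^{(j)})_{v\in C_j\setminus\{j\}}$ by working from the leaves toward $j$. In each digit this is a bijection between binary vectors of length $|C_j|-1$. So the sequences $Z_v$, $v\in V$, are independent and uniform, and they are independent of the original latent variables $U$.

Let $Y_j$ be the sum of the pads at $j$ in the $j$th tree. Each pad occurs at two vertices, so
\begin{equation}\label{eq:pads}
Y_j=\bigoplus_{v\in C_j\setminus\{j\}}Z_v^{(j)} .
\end{equation}

First consider an auxiliary system in which every equation may use the regime $e$. Put $\beta^\ob=000\ldots$ and $\beta^\iv=111\ldots$. For $v\in C_j\setminus\{j\}$, define
\begin{equation}\label{eq:key}
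W_v^{(j)}=Z_v^{(j)}\oplus\bigoplus_{w:\,c_j(w)=v}X_w^{(j)}\oplus\mathbf 1\{v=t_j\}\,\beta^e ,
\end{equation}
and put $W_v^{(j)}=Z_v^{(j)}$ otherwise. With fresh private noise $\xi_v$, generate
\[
X_v=\varphi_v^e\bigl((X_{\Pa(v)},U_{L(v)}),\,W_v,\,\xi_v\bigr).
\]
The variables preceding $v$ in a topological order are functions of $U$ and of $(Z_w,\xi_w)$ for earlier $w$. Given these, $Z_v$ is uniform, and hence so is $W_v$. The conditional density of $X_v$ given $U$ and its predecessors is therefore $k_v^e$. The auxiliary system has exactly the law $p^e$.

Almost surely $X_v\doteq W_v$ for every $v$. Sum \eqref{eq:key} over $v\in C_j\setminus\{j\}$. Each $X_w^{(j)}$ with $c_j(w)\ne j$ then appears on both sides and cancels. With \eqref{eq:pads}, this leaves
\[
Y_j\oplus\bigoplus_{w:\,c_j(w)=j}X_w^{(j)}\doteq\beta^e .
\]
The left side is a function of the observed and latent parents of $j$. Let $\hat e_j=\ob$ if its digits are eventually zero, and $\hat e_j=\iv$ otherwise.

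Now replace $\varphi_j^e$ with $\varphi_j^{\hat e_j}$ for every $j\in J$. In the auxiliary system $\hat e_j=e$ almost surely. By induction along the topological order, the new system almost surely takes the same values. Only the equations of $T'$ still depend on $e$, so the pair belongs to $\cM(G,T')$.

\textbf{The remaining implications.}
Lemma~\ref{lem:dense} shows that (ii) implies (iii). If (i) fails, take $t\in T\setminus\cl_G(T')$. By Theorem~\ref{thm:rule}(a), $\{t\}$ is cleared throughout $\cM(G,T')$. There are finitely many plans, so by Lemma~\ref{lem:cont} it is also cleared at every limit point in $\mathcal P$. Lemma~\ref{lem:parity} gives a pair in $\cM(G,T)$ for which it is not cleared. So (iii) fails. \qed

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
For fixed numbers of independent samples, a rejection probability is $L^1$-continuous in the pair. Part (a) thus follows from (iii).

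For (b), let $O$ be an open dense subset of $\cM(G,\cl_G(T))$ on which $\Phi\supseteq\cl_G(T)$. By (iii), $\cM(G,T)$ is a dense subset of $\cM(G,\cl_G(T))$. Hence $O\cap\cM(G,T)$ is open and dense in $\cM(G,T)$. On this set $\Phi\supseteq\cl_G(T)\supseteq\cR$.

For (c), if $G$ is arid then $\cR=T$ generically by Theorem~\ref{thm:rule}. Conversely, if $\Phi=T$ generically for every $T$, the proof of (b) gives $T\supseteq\cl_G(T)$ for every $T$. So $G$ is arid.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

Certificates and parents refer to $(G,\{t\})$ unless stated otherwise. By faithfulness and Theorem~\ref{thm:rule}, the uncleared sets are exactly the supported ones. Every certificate contains $t$, so every union of certificates is connected.

For $k\in\cl_G(\{t\})$, let $\tree k$ be the union of all certificates for $\{k\}$. It is the largest such certificate. It contains $\tree t$, because $\tree t\cup\tree k$ certifies $\{k\}$. Each of its vertices other than $k$ is a strict ancestor of $k$.

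\textbf{Part (a).}
Let $j\in\cl_G(\{t\})\setminus\{t\}$. If $C$ certifies $\{t,v\}$, then $C\cup\tree j$ certifies $\{j,v\}$, because $t$ has a child in $\tree j$. So $N(t)\subseteq N(j)$, which proves (a).

\textbf{The alternative model.}
Now let $j\in\cR_1\setminus\{t\}$. Let $K$ be the set of vertices on directed paths from $t$ to $j$, endpoints included. Construct $G'$ by changing only the inputs of $K$:
\begin{itemize}
\item Give each vertex of $K$ all the observed parents in $\Pa(K)\setminus K$, all latent parents of $K$, and one new latent parent shared by $K$.
\item Replace the directed edges inside $K$ with $j\to k$ for every $k\in K\setminus\{j\}$.
\end{itemize}
No directed path of $G$ leaves $K$ and returns to it, so $G'$ is acyclic.

Let the new latent variable contain two independent copies of the private noises of $K$, one for each regime. Every vertex of $K$ can then run the original equations of both regimes and compute two vectors $X_K^\ob$ and $X_K^\iv$. By regularity, $X_j^\ob\ne X_j^\iv$ almost surely.

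In regime $e$, let $j$ output $X_j^e$. Let every other $k\in K$ output $X_k^\ob$ if $X_j=X_j^\ob$, and $X_k^\iv$ otherwise. Keep the equations outside $K$. This model reproduces both densities, and only the equation of $j$ depends on the regime.

Applying the same construction to the parity models, and using Theorem~\ref{thm:rule}(a), gives $\cF(G,\{t\})\subseteq\cF(G',\{j\})$. It remains to prove the reverse inclusion.

\textbf{Consequences of $N(j)=N(t)$.}
Put $B=\tree j$. If $v\in B\cup\Pa(B)$, then $B$ certifies $\{j,v\}$. If $v\notin B$ is confounded with a vertex of $B$, then $B\cup\{v\}$ does. In either case $v\in N(j)=N(t)$, and we fix a certificate $C_v$ for $\{t,v\}$. If $v\notin C_v$, then $C_v$ certifies $\{t\}$ and $v$ has a child in it. Thus
\begin{equation}\label{eq:alt}
v\in C_v\qquad\text{or}\qquad v\in\Pa(\tree t).
\end{equation}
In the second case $v$ is a strict ancestor of $t$. We derive four facts.
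\begin{enumerate}
\item[(F1)] $\Pa(B)\setminus B\subseteq\Pa(\tree t)$. If such a vertex $v$ belonged to $C_v$, then $B\cup C_v$ would certify $\{j\}$, since both $t$ and $v$ have children in $B$. This contradicts the maximality of $B$. Now apply \eqref{eq:alt}.

\item[(F2)] If $v\notin B$ is confounded with a vertex of $B$, then $v\in C_v$. Otherwise \eqref{eq:alt} gives $v\in\Pa(\tree t)\subseteq\Pa(B)$, and $B\cup\{v\}$ would certify $\{j\}$.

\item[(F3)] $K\subseteq B$. Otherwise, the last vertex outside $B$ on some directed path from $t$ to $j$ lies in $\Pa(B)\setminus B$. By (F1) it is a strict ancestor of $t$, contradicting acyclicity.

\item[(F4)] $K\subseteq\cl_G(\{t\})$. Use induction along a directed path from $t$ to $j$. Suppose $k'\to k$ is an edge of the path and $k'\in\cl_G(\{t\})$. By (F3), $C_k$ is defined. Since $k$ is not a strict ancestor of $t$, \eqref{eq:alt} gives $k\in C_k$. Then $\tree{k'}\cup C_k$ certifies $\{k\}$.
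\end{enumerate}

\textbf{Transferring certificates.}
Let $C'$ certify $S$ in $(G',\{j\})$, and put $R=C'\setminus B$. By (F3), $R$ misses $K$. Hence the directed edges into $R$ and the confounding within $R$ are the same in both graphs.

The set $C'$ is connected in $G'$ and contains $j\in B$. So each district of $R$ has a vertex that is confounded in $G'$ with a vertex of $B$. Since $K\subseteq B$, this vertex is also confounded in $G$ with some vertex of $B$. Choose one such vertex from each district of $R$, and let $I$ consist of these vertices together with $S\cap B$.

Choose $k\in C'\cap K$ that has no $G'$-child in $C'\cap K$. By (F4) we may define
\[
C=\tree k\cup R\cup\bigcup_{v\in I}C_v .
\]
This set contains $\tree t$, and by (F2) it is connected in $G$. We make two observations.

First, every $w\in(C'\triangle S)\setminus B$ has a $G$-child in $C$. Indeed, $w$ has a $G'$-child $c\in C'$. If $c\in R$, the edge belongs to $G$. If $c\in B$, then $w\in\Pa(B)\setminus B$ because $K\subseteq B$, and (F1) applies.

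Second, either $k\in S$ or $k$ has a $G$-child in $C$. If $k\notin S$, it has a $G'$-child $c\in C'\setminus K$, and this edge belongs to $G$. The vertex $c$ is a descendant of $t$. If it were in $B$, it would also have a directed path to $j$ and so lie in $K$. Thus $c\in R$.

We can now check that $C$ certifies $S$. A sink of $C$ in $\tree k$ must be $k$. A sink of $C$ in $C_v$ must be $t\in\tree k$ or $v\in R\cup S$. So every sink of $C$ lies in $\{k\}\cup R\cup S$, and the two observations put it in $S$. This shows $C\setminus S\subseteq\Pa(C)$.

Next let $s\in S\setminus C$. If $s\in B$, then $s\in I$ and $s\in\Pa(C_s)$. If $s\notin B$, then $s\notin C'$, and the first observation applies. Hence $S\setminus C\subseteq\Pa(C)$, and $S\in\cF(G,\{t\})$. This proves (b).

Finally, $\cR_1$ depends only on the pair of densities. Part (a), applied to any faithful single-target explanation, puts its target in $\cR_1$. Part (b) supplies such an explanation for each member of $\cR_1$. \qed

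\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

Put $\Lambda=D\cup\Pa(D)$, and add a regime indicator $F$ as a parent of $T$. A path from $F$ that is open given $X_\Lambda$ enters $D$ and can continue only as a collider. It proceeds either through a latent parent to another vertex of $D$, or to an observed parent, where it is blocked. So $F$ is d-separated from $V\setminus\Lambda$ by $\Lambda$. The ratio $p^\iv/p^\ob$ thus depends only on $x_\Lambda$, and $M\subseteq\Lambda$.

Conversely, a district $D_0$ that meets $T$ certifies $S=D_0\cup\Pa(D_0)$. For $v\in S$, the step $(v,V\setminus\{v\})$ covers $S$. By faithfulness its shift ratio is not constant, so $v\in M$. Hence $M=\Lambda$. All certificates lie in $D$, so all supported sets lie in $M$.

By recursive substitution, each variable of $M\setminus D$ is a function of earlier variables of $M$ and of exogenous variables that do not enter the equations of $D$. The marginal pair on $M$ therefore has a model in which the equations of $D$ are unchanged and no vertex of $M\setminus D$ is confounded with $D$. This model has the same certificates. By Theorem~\ref{thm:rule}(a), each nonempty unsupported subset of $M$ is cleared by a plan inside $M$.

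Such a plan has the same weights for the marginal pair as for the full pair, because all its weights depend only on $x_M$. With $m=|M|$, there are at most $(1+m2^m)^m$ such plans, and each needs at most $m$ comparisons. \qed

\subsection{Equality Constraints on Finite State Spaces}\label{app:finite}

This subsection is not used in the proofs above. Give each $X_v$ a finite number $n_v\ge2$ of states, and put $\omega(S)=\prod_{v\in S}(n_v-1)$. We use the following consequence of \citet{evans18} and the parameterization of \citet{evansr}. The Zariski closure of the pairs generated by $(G,T)$ is irreducible, and its dimension is
\[
\sum_{S\in\cF(G,V)}\omega(S)+\sum_{S\in\cF(G,T)}\omega(S).
\]
Here the regime is a binary fixed vertex. By Lemma~3.7 of \citet{evans18}, the two sums correspond to the parameterizing sets that omit it and that contain it.

Take $G'$ and $K$ from Appendix~\ref{app:single}. On any state spaces, the model of $(G',K)$ contains the models of $(G,\{t\})$ and $(G',\{j\})$. A certificate in $G'$ that meets $K$ remains a certificate when $j$ is added. One that misses $K$ is also a certificate in $G$. Therefore
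\[
\cF(G',K)=\cF(G',\{j\})=\cF(G,\{t\}),\qquad\cF(G',V)\subseteq\cF(G,V).
\]
The dimension of the containing model is thus at most that of either submodel. By irreducibility, the three Zariski closures coincide. The two explanations in Theorem~\ref{thm:single}(b) consequently imply the same polynomial identities, including all conditional independences and nested constraints.

\end{document}
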